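\documentclass[acmsmall,manuscript,screen,nonacm]{acmart}
\usepackage{enumitem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\LQA}{\mathcal{L}_{\mathsf{QA}}}
\newcommand{\Sat}{\mathrm{SAT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NEXP}{\mathrm{NEXPTIME}}
\newcommand{\NNEXP}{\mathrm{2NEXPTIME}}
\newcommand{\dres}{\mathbin{\triangleleft}}
\newcommand{\Size}{\mathit{size}}
\newcommand{\Get}{\mathit{get}}
\newcommand{\Tile}{\mathit{tile}}
\newcommand{\Num}{\mathit{num}}
\newcommand{\Step}{\mathit{step}}
\newcommand{\Av}{\mathit{avoid}}
\newtheorem{remark}{Remark}

\begin{document}

\title{Extending the Array Property Fragment with Forbidden Subsequences: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cristi\'a and Rossi encode arrays as sets of ordered pairs in order to go beyond the array property fragment of Bradley, Manna and Sipma, for instance with injectivity and cardinality. We determine how far one can go in this direction. We start from that fragment over finite integer arrays, with cardinalities of sets of indexes. We add a fixed finite library of universally quantified predicates in which indexes are compared only with indexes and values are constrained by linear arithmetic. There are three cases. Either every predicate is already definable, and satisfiability is NP-complete for fixed quantifier depth; or satisfiability is NEXPTIME-hard and belongs to 2NEXPTIME; or it is undecidable. Both bounds of the second case are attained. The case is determined by how many entries of an array can be prevented from repeating by a given number of other entries. It can be computed when values are only compared by order. Hence, among these extensions there is a greatest decidable one, and no proper one is in NP. Injectivity falls in the third case. In particular the language of Cristi\'a and Rossi has no decision procedure, contrary to their main claim.
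\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $A$ be an array of integers, seen as a set of ordered pairs. Here are three conditions on $A$, written with restricted universal quantifiers (RUQ).
\begin{align*}
\mathit{sorted}(A) &\iff \forall (i,x),(j,y)\in A: i<j \implies x\le y\\
\mathit{distinct}(A) &\iff \forall (i,x),(j,y)\in A: i<j \implies x\neq y\\
\mathit{noreturn}(A) &\iff \forall (i_1,x_1),\dots,(i_4,x_4)\in A: i_1<i_2<i_3<i_4 \implies \lnot(x_1=x_2=x_4<x_3)
\end{align*}
The first two appear in the post-condition of a program that removes duplicates from a sorted array. The third says that a value which has been seen twice, and then exceeded, does not come back. Each condition forbids some short subsequences, and syntactically they look alike.

They differ when an entry is repeated in place. In a sorted array every entry can be repeated. This is the feature on which the decision procedure of Bradley, Manna and Sipma \cite{BMS} for the \emph{array property fragment} rests. In an array of distinct values no entry can be repeated. The third condition lies in between: whether an entry can be repeated depends on which other entries are kept.

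Cristi\'a and Rossi \cite{CR} propose a set-theoretic language, $\LQA$, that has set cardinality and allows all three conditions. They present injectivity as a gain over the array property fragment, and they ask how much further such results can be taken. This raises a precise question. \emph{Which conditions of this kind can be added to the array property fragment, and at what cost?}

We answer it for all universal predicates in which indexes are compared only with indexes and values are constrained by linear integer arithmetic (LIA). For such a predicate $P$, let $h_P(s)$ be the largest number of entries that $s$ other entries can prevent from repeating (Definition~\ref{d:block}). The table shows the effect of adding a fixed finite library of predicates to the array property fragment with cardinality. Array properties are assumed to have at most $d$ quantifiers each, for any fixed $d\ge2$.

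\begin{center}
\begin{tabular}{lll}
\toprule
\textsc{The functions $h_P$} & \textsc{Satisfiability} & \textsc{Example}\\
\midrule
all bounded & $\NP$-complete & $\mathit{sorted}$\\
all finite, some unbounded & $\NEXP$-hard, in $\NNEXP$ & $\mathit{noreturn}$\\
some value infinite & undecidable & $\mathit{distinct}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions of the paper}
For predicates of the kind just described we prove the following.
\begin{enumerate}
\item The trichotomy of the table holds (Theorem~\ref{t:main}). So the decidable extensions can all be combined. Moreover, every predicate that is not already definable takes the problem out of $\NP$ (Corollary~\ref{c:max}).
\item Both bounds in the middle row are attained. An explicit predicate on two arrays gives a $\NNEXP$-complete problem (Theorem~\ref{t:edge}). For a single forbidden order pattern we determine the exact complexity (Theorem~\ref{t:patterns}); $\mathit{noreturn}$ gives a $\NEXP$-complete problem.
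\item When values are only compared by order, the row of a predicate can be computed (Theorem~\ref{t:effective}). For these predicates all our lower bounds hold inside $\LQA$. In particular, the solver given in \cite{CR} cannot be a decision procedure (Section~\ref{s:lqa}).
\end{enumerate}

\paragraph{Structure of the paper}
Section~\ref{s:lang} defines the languages and Section~\ref{s:classes} the three classes of predicates. Upper bounds are proved in Section~\ref{s:upper}. Lower bounds are proved in Section~\ref{s:lower}, which ends with the main theorem. Section~\ref{s:appl} applies the theorem to concrete predicates. Earlier work and the limits of the classification are discussed in Section~\ref{s:related}, and open questions in Section~\ref{s:final}.

\section{\label{s:lang}$\Lang[\Gamma]$, ARRAY PROPERTIES WITH CARDINALITY AND A LIBRARY}

We define first the predicates that may be added, and then the language that receives them.

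\subsection{Predicates}

An element of $\Z^r$ is called a \emph{column}. We read $r$ arrays of equal length as a word of columns. Subsequences of a word need not be contiguous, and $c^m$ denotes $m$ copies of the column $c$.

\begin{definition}[Predicate, library]\label{d:pred}
A \emph{predicate} of arity $r\ge1$ and depth $k\ge2$ is given by quantifier-free LIA formulas $\phi_1,\dots,\phi_k$, where the variables of $\phi_\ell$ stand for $\ell$ columns. We identify it with the set $P$ of all words $c_1\cdots c_m$ such that
\[
\phi_\ell(c_{i_1},\dots,c_{i_\ell})\quad\text{whenever } 1\le\ell\le k \text{ and } 1\le i_1<\dots<i_\ell\le m .
\]
It is an \emph{order predicate} if each atom compares a variable with a variable or with a constant. A \emph{library} is a finite set of predicates, which we may assume to have a common depth $k$.
\end{definition}

A nested RUQ over arrays, in which indexes are compared only with indexes and values only with values and constants, defines an order predicate: split into cases according to the order of the indexes. A parameter that is compared with values can be passed as an extra array which the predicate requires to be constant.

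The following facts are immediate.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $P$ is closed under subsequences. A word is in $P$ if all its subsequences of length at most $k$ are.
\item\label{P2} If $uc^kv\in P$, then $uc^mv\in P$ for all $m\ge0$.
\item\label{P3} For words of a fixed length, membership in $P$ is a quantifier-free LIA condition.
\end{enumerate}

\subsection{Syntax and semantics}

There are integer variables $x,y,\dots$, array variables $A,B,\dots$ and set variables $E,X,\dots$. One integer variable, $n$, is the common length of the arrays. A valuation gives $n$ a non-negative value, each array variable a function $[1,n]\to\Z$, and each set variable a subset of $[1,n]$. The elements of $[1,n]$ are the \emph{positions}. For a tuple $\bar A$ of arrays, $\bar A[i]$ is the column at position $i$. The word formed by the columns at the positions of $E$, in increasing order, is written $E\dres\bar A$.

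\begin{definition}[Array property]
An \emph{array property} of depth $d$ is a formula $(\forall i_1,\dots,i_d\in[1,n]:\gamma\implies\psi)$ where:
\begin{itemize}
\item the \emph{guard} $\gamma$ is built with $\land$ and $\lor$ from $\mathit{true}$ and atoms $i_a\le i_b$, $i_a\le x$ and $x\le i_a$;
\item the \emph{value constraint} $\psi$ is a Boolean combination of atoms $i_a\in E$ and of linear constraints on the reads $A[i_a]$ and the unquantified integer variables.
\end{itemize}
\end{definition}

\begin{definition}[Formulas]
Let $\Gamma$ be a library. The formulas of $\Lang[\Gamma]$ are the Boolean combinations of the following atoms:
\begin{itemize}
\item linear constraints on integer variables, $x\in E$ and $x\notin E$;
\item $\Get(A,x,y)$, meaning $x\in[1,n]$ and $A[x]=y$, and $\Size(E,x)$, meaning $|E|=x$;
\item array properties;
\item \emph{library constraints} $P(E\dres\bar A)$ with $P\in\Gamma$, meaning that the word $E\dres\bar A$ belongs to $P$.
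\end{itemize}
$\Sat_d(\Gamma)$ is the satisfiability problem for the formulas whose array properties have depth at most $d$.
\end{definition}

Thus $\Lang[\emptyset]$ is the fragment of \cite{BMS} over finite integer arrays, extended with sets of indexes and their cardinalities. Boolean operations on sets, intervals, array equality and array update can be written with array properties of depth one.

\begin{remark}[Conventions]
A linear term in place of an unquantified variable abbreviates a fresh variable. We write $P(\bar A)$ when $E=[1,n]$. Quantifying over $i\in X$ means adding the premise $i\in X$ to the value constraint. Numbers are written in binary, and hardness refers to polynomial-time many-one reductions. The library is fixed and is not part of the input.
\end{remark}

\begin{remark}[Translation into $\LQA$]\label{r:lqa}
Suppose that $\Gamma$ consists of order predicates. Consider a formula without negated atoms whose value constraints compare a read only with another read or with a term free of quantified variables. Such a formula translates into $\LQA$ over integer arrays, as follows. Assert $\mathit{arr}(A,n)$ for each array. Replace a quantifier on $i$, with reads $A_1[i],\dots,A_r[i]$, by the nested RUQ $\forall(i_1,y_1)\in A_1,\dots,(i_r,y_r)\in A_r$ under the premise $i_1=\dots=i_r$. Represent a set by an array of zeros and ones. Its cardinality is the size of the part where the value is $1$, and that part is obtained with one union and two RUQ.
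\end{remark}

\section{\label{s:classes}BOUNDED, TAME AND WILD PREDICATES}

This section introduces the function that governs the classification and proves the combinatorial facts used later.

\begin{definition}[Blocking]\label{d:block}
Let $w=c_1\cdots c_m\in P$, let $C$ be a set of positions of $w$, and let $i\notin C$ be another position. Let $u$ and $v$ be the words formed by the positions of $C$ before and after $i$. We say that $C$ \emph{blocks} $i$ if $uc_i^kv\notin P$.

Let $h_P(s)\in\mathbb{N}\cup\{\infty\}$ be the supremum, over all $w\in P$ and all $C$ with $|C|\le s$, of the number of positions blocked by $C$. The predicate $P$ is \emph{tame} if $h_P(s)$ is finite for every $s$, and \emph{wild} otherwise. It is \emph{bounded} if $\sup_s h_P(s)$ is finite, and \emph{unbounded} otherwise.
\end{definition}

By \ref{P2}, these notions do not change if $k$ is increased. Bounded predicates are tame.

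\begin{example}
For $\mathit{sorted}$ no position is ever blocked. For $\mathit{distinct}$ the empty set blocks every position, so this predicate is wild. The word $1\,2\cdots s\,(s+1)\,1\,2\cdots s$ satisfies $\mathit{noreturn}$, and its last $s+1$ positions block the first $s$. So $\mathit{noreturn}$ is unbounded.
\end{example}

\begin{lemma}\label{l:poly}
$h_P(s)\le(s+1)^k\,h_P(k)$. In particular, $P$ is wild iff $h_P(k)=\infty$.
\end{lemma}

\begin{proof}
By \ref{P1}, a position blocked by $C$ is blocked by a subset of $C$ with at most $k$ elements. There are at most $(|C|+1)^k$ such subsets.
\end{proof}

Next we show that $h_P$ is either bounded or at least linear. Linear growth has witnesses of a convenient form.

\begin{definition}[Frame]
A \emph{$(p,q)$-frame} is a word $c_1\cdots c_m\in P$ whose positions are partitioned into \emph{supports} and \emph{targets}, together with a choice, for each target $i$, of supports $j_1<\dots<j_p<i<j_{p+1}<\dots<j_{p+q}$ such that
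\[
c_{j_1}\cdots c_{j_p}\,c_i\,c_i\,c_{j_{p+1}}\cdots c_{j_{p+q}}\notin P .
\]
\end{definition}

\begin{lemma}\label{l:alt}
Let $P$ be a predicate.
\begin{enumerate}[label=(\alph*)]
\item If $P$ is bounded, there is a $K$ with the following property. Every $w\in P$ has a set $S$ of at most $K$ positions such that replacing each column outside $S$ by $k$ copies of itself gives a word of $P$.
\item If $P$ is unbounded, there are $p,q$ such that, for every $m$, $P$ has a $(p,q)$-frame with $m$ targets and at most $km$ supports.
\end{enumerate}
\end{lemma}

\begin{proof}
The conclusion of (a) implies $h_P\le K$, since no position outside $S$ can be blocked. The conclusion of (b) implies $h_P(km)\ge m$, since the supports block the targets. So it suffices to show that one of the two conclusions always holds. Call a position of $w\in P$ \emph{rigid} if doubling its column gives a word outside $P$.

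Suppose that no word of $P$ has more than $K$ rigid positions. Given $w\in P$, keep adding one copy of some position of $w$ that has fewer than $k$ copies, for as long as this is possible within $P$. Let $S$ be the set of positions left with fewer than $k$ copies. Their copies are rigid in the final word, so $|S|\le K$. Deleting their extra copies gives the conclusion of (a).

Suppose instead that the number of rigid positions is unbounded. If $i$ is rigid in $w$, the doubled word has a subsequence of length at most $k$ that is not in $P$. This subsequence uses both copies of $i$. Let $W_i$ be the set of its other positions. The \emph{shape} of $i$ is the pair formed by the numbers of elements of $W_i$ before and after $i$.

Join two rigid positions $i,j$ by an edge when $j\in W_i$ or $i\in W_j$. Any $N$ vertices span at most $kN$ edges, so the graph can be properly colored with $2k+1$ colors. There are at most $k^2$ shapes. Hence, for some shape $(p,q)$ and every $m$, some word of $P$ has $m$ pairwise non-adjacent rigid positions of that shape. Take them as targets, take the union of their sets $W_i$ as supports, and delete all other positions.
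\end{proof}

Wild predicates have a stronger witness. A context of fixed size imposes an exact limit on the repetitions of arbitrarily many columns.

\begin{lemma}\label{l:wild}
If $P$ is wild, there are $t\ge1$ and $p,q\ge0$ such that for every $m$ there are words $u,v$ of lengths $p,q$ and columns $c_1,\dots,c_m$ with
\[
u\,c_1^t\cdots c_m^t\,v\in P \qquad\text{and}\qquad u\,c_j^{t+1}\,v\notin P\quad\text{for all } j\in[1,m].
\]
\end{lemma}

\begin{proof}
Fix $m$. We have $h_P(k)=\infty$, and $k$ positions leave at most $k+1$ gaps. So there are arbitrarily long words $uc_1\cdots c_Mv\in P$ with $|uv|\le k$ and $uc_j^kv\notin P$ for all $j$. By Ramsey's theorem we can pass to a subsequence $c_1,\dots,c_{m+2k}$ with the following property. For each $\ell\le2k$ and each $(e_1,\dots,e_\ell)\in[1,k]^\ell$, the truth of
\[
u\,c_{j_1}^{e_1}\cdots c_{j_\ell}^{e_\ell}\,v\in P
\]
is the same for all $j_1<\dots<j_\ell$. Call $(e_1,\dots,e_\ell)$ \emph{good} when it is true.

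Let $t$ be the largest number in $[1,k]$ for which the $k$-tuple $(t,\dots,t)$ is good. It exists, and $t<k$, by the choice of the $c_j$. Let $e(a)$ consist of $a$ entries $t+1$ followed by $k$ entries $t$. Then $e(0)$ is good, and $e(k)$ is not, by the maximality of $t$. Choose $a<k$ such that $e(a)$ is good and $e(a+1)$ is not. Put
\[
u'=u\,c_1^{t+1}\cdots c_a^{t+1},\qquad v'=c_{k+m+1}^t\cdots c_{2k+m}^t\,v .
\]
Since $e(a+1)$ is not good, $u'c_j^{t+1}v'\notin P$ for $j\in[k+1,k+m]$.

Now consider $u'c_{k+1}^t\cdots c_{k+m}^tv'$. A subsequence of length at most $k$ meets at most $k$ of the blocks $c_j^t$ with $j>k$. It is therefore a subsequence of a word with exponents $e(a)$. So the whole word is in $P$, by \ref{P1}.

Finally, the triple $(t,|u'|,|v'|)$ ranges over a finite set. One triple serves infinitely many $m$, and hence, by deleting blocks, all $m$.
\end{proof}

\section{\label{s:upper}A DECISION PROCEDURE FOR TAME LIBRARIES}

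We show that satisfiable formulas have piecewise constant solutions, and we bound the number of pieces.

It is enough to treat conjunctions of atoms. Indeed, we can guess the truth value of each atom. A negated array property or library constraint asserts that certain positions exist. These can be named by fresh variables and inspected with $\Get$, $\in$ and $\notin$. Negated $\Get$ and $\Size$ atoms are also removed with fresh variables, and the resulting disjunctions are resolved by guessing. This takes nondeterministic polynomial time and does not increase the depth. In this section $\Phi$ is a conjunction of atoms. Its length $|\Phi|$ bounds the number of its variables, $n$ included.

\subsection{Runs}

Fix a valuation. A position is \emph{named} if it is the value of an integer variable. A \emph{gap} is a maximal interval of unnamed positions. The valuation has \emph{at most $\rho$ runs} if $[1,n]$ can be cut into at most $\rho$ intervals such that every named position is an interval by itself, and all arrays and set memberships are constant on each interval.

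We use the observation behind the procedure of \cite{BMS}:
\begin{equation}\label{e:proj}
\text{if $f:[1,n]\to[1,n]$ is non-decreasing and fixes the named positions, then $\gamma(\bar\imath)$ implies $\gamma(f(\bar\imath))$}
\end{equation}
for every guard $\gamma$. This holds for the atoms of a guard, and guards contain no negation.

\begin{lemma}\label{l:check}
Let the array properties of $\Phi$ have depth at most $d$, where $d\ge1$. Whether $\Phi$ has a solution with at most $\rho$ runs can be decided in nondeterministic time $(\rho|\Phi|)^{O(d)}$.
\end{lemma}

\begin{proof}
Guess the number of runs. For each run, guess the sets that contain it and the minimum of its length and $k$. For each integer variable, guess the one-element run that it names, or that it lies outside $[1,n]$. Introduce unknowns for the end points of the runs and for the values of the arrays on them.

The guesses are linear conditions on these unknowns, and cardinalities are sums of run lengths. By \eqref{e:proj}, an array property holds iff it holds on the first positions of the runs. By \ref{P1} and \ref{P2}, a library constraint holds iff it holds when each run is cut down to at most $k$ positions. We obtain a quantifier-free LIA formula of size $(\rho|\Phi|)^{O(d)}$, and satisfiability of such formulas is in $\NP$ \cite{Pap}.
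\end{proof}

Put $D=|\Phi|+1$. The \emph{type} $\tau(i)\in\{0,1\}^D$ of an unnamed position $i$ has one coordinate for each gap and one for each set variable, telling whether $i$ belongs to it. Unused coordinates are zero.

\begin{lemma}\label{l:repeat}
In a solution of $\Phi$, give each position $i$ a multiplicity $\mu_i\ge0$. Suppose that named positions have multiplicity $1$ and that $\sum_i\mu_i\tau(i)=\sum_i\tau(i)$, where $i$ ranges over the unnamed positions. Then replacing each position $i$ by $\mu_i$ copies gives a valuation that satisfies all atoms of $\Phi$, except possibly the library constraints.
\end{lemma}

\begin{proof}
Every gap keeps its length and every set keeps its cardinality. Hence the map $f$ that sends each new position to the old position it copies is as in \eqref{e:proj}. So array properties are preserved. The remaining atoms depend only on the integer variables and the named positions.
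\end{proof}

We need a theorem of Eisenbrand and Shmonin \cite{ES}: \emph{a non-negative integer combination of vectors of $\{0,1\}^D$ is also a non-negative integer combination of at most $2D\log_2(4D)$ of these vectors.} Put $L=4D^2$, which is at least this bound.

\subsection{Bounded libraries}

We say that $P$ is \emph{definable} if $P(E\dres\bar A)$ is equivalent to a formula of $\Lang[\emptyset]$ whose additional variables, of any sort, are read existentially.

\begin{theorem}[Bounded libraries]\label{t:np}
Every bounded predicate is definable. If all predicates of $\Gamma$ are definable, then $\Sat_d(\Gamma)$ is in $\NP$ for every fixed $d$.
\end{theorem}

\begin{proof}
Take $K$ from Lemma~\ref{l:alt}(a). Introduce an array $M$ and integer variables $x_1,\dots,x_K$. Require, for all $i$ and all $e\in[1,K]$,
\[
0\le M[i]\le K,\qquad (i\le x_e-1\lor x_e+1\le i)\implies M[i]\ne e .
\]
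Then no non-zero value occurs twice in $M$. For each $\ell\le k$ and all $i_1\le\dots\le i_\ell$ in $E$, require
\[
\bigwedge_{a<\ell}\bigl(M[i_a]=0\lor M[i_a]\ne M[i_{a+1}]\bigr)\implies\phi_\ell(\bar A[i_1],\dots,\bar A[i_\ell]).
\]
The premise holds for distinct positions, so these array properties imply $P(E\dres\bar A)$. Conversely, suppose $P(E\dres\bar A)$. Mark the set $S$ of Lemma~\ref{l:alt}(a) with distinct non-zero values, and put $M[i]=0$ elsewhere. A tuple that satisfies the premise repeats no position of $S$, so it satisfies $\phi_\ell$.

For the second claim, replace the library constraints of $\Phi$ by their definitions. The depth stays bounded. By the theorem of Eisenbrand and Shmonin, Lemma~\ref{l:repeat} applies to the resulting conjunction with at most $L$ unnamed positions of non-zero multiplicity. So polynomially many runs suffice, and Lemma~\ref{l:check} concludes.
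\end{proof}

\subsection{Tame libraries}

With a tame library, the positions that we would like to repeat may be blocked. A frequent type always has an unblocked position, and positions of rare types can simply be kept. But keeping them blocks more positions, and there may be exponentially many types. The next proof finds, within polynomially many attempts, a threshold that separates rare types from frequent ones.

Let $h=\max_{P\in\Gamma}h_P$, and let $a$ be the number of library constraints in $\Phi$. Define
\[
\theta_0=|\Phi|,\qquad \theta_{j+1}=(2^D+1)\,\theta_j+kL+a\,h(\theta_j)+1 .
\]

\begin{lemma}\label{l:small}
If all predicates of $\Gamma$ are tame and $\Phi$ is satisfiable, then $\Phi$ has a solution with at most $\theta_{(L+1)^2}$ runs.
\end{lemma}

\begin{proof}
Fix a solution, and let $n_\tau$ be the number of positions of type $\tau$.

\emph{Choosing the threshold.} List the types that occur by non-increasing $n_\tau$. Call a type \emph{basic} if it is not a combination, with coefficients in $\{-1,0,1\}$, of basic types listed before it. Distinct sets of basic types have distinct sums: otherwise the last type in their symmetric difference would be such a combination. So the number $\beta$ of basic types satisfies $2^\beta\le(\beta+1)^D$. As $\log_2(\beta+1)\le2\sqrt\beta$, we get $\beta\le L$.

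The $L+1$ intervals $(\theta_j,\theta_{j+L+2}]$, for $j=0,\,L+2,\,\dots,\,L(L+2)$, are disjoint. Fix one of these $j$ whose interval contains no $n_\tau$ with $\tau$ basic. Call $\tau$ \emph{small} if $n_\tau\le\theta_j$, \emph{large} if $n_\tau>\theta_{j+L+1}$, and \emph{medium} otherwise.

\emph{Removing the medium types.} A medium type is not basic. It is therefore a combination, with coefficients $\pm1$, of earlier basic types $\tau'$. These have $n_{\tau'}>\theta_j$, and hence $n_{\tau'}>\theta_{j+L+2}\ge2^D\theta_{j+L+1}$. On the other hand, there are at most $2^D\theta_{j+L+1}$ positions of medium type. So we can substitute these combinations in the sum on the left of \eqref{e:large}, and we obtain a non-negative integer combination of large types. By the theorem of Eisenbrand and Shmonin,
\begin{equation}\label{e:large}
\sum_{\tau\text{ medium or large}}n_\tau\,\tau=\lambda_1\tau_1+\dots+\lambda_\ell\tau_\ell
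\end{equation}
for some distinct large types $\tau_1,\dots,\tau_\ell$, with $\ell\le L$ and $\lambda_e\in\mathbb{N}$.

\emph{Choosing the positions to repeat.} Let $C_0$ consist of the named positions and the positions of small type. Then $|C_0|+kL\le\theta_{j+1}$. For $e\in[1,\ell]$, choose a set $T_e$ of $a\,h(\theta_{j+e})+1$ positions of type $\tau_e$. This is possible because that number is at most $\theta_{j+L+1}$. By induction on $e$,
\begin{equation}\label{e:ctx}
|C_0|+kL+|T_1|+\dots+|T_{e-1}|\le\theta_{j+e}.
\end{equation}

Call a non-decreasing sequence of positions \emph{admissible} if, for each library constraint $P(E\dres\bar A)$ of $\Phi$, the columns of $\bar A$ at the terms lying in $E$ form a word of $P$. The sequence that lists $C_0\cup T_1\cup\dots\cup T_\ell$ is admissible, by \ref{P1}.

For $e=\ell,\ell-1,\dots,1$ in turn, we replace $T_e$ by $k$ copies of one of its elements $i_e$. When $T_e$ is treated, the rest of the sequence has at most $\theta_{j+e}$ terms, by \eqref{e:ctx}. In the word of each library constraint, these terms block at most $h(\theta_{j+e})$ elements of $T_e$. So some $i_e\in T_e$ is blocked in none of these words. With this choice the sequence stays admissible.

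By \ref{P2}, it stays admissible when the $k$ copies of each $i_e$ are replaced by $\lambda_e$ copies. By \eqref{e:large}, the resulting multiplicities satisfy the hypothesis of Lemma~\ref{l:repeat}. We have thus obtained a solution of $\Phi$. It has at most $|C_0|+L\le\theta_{j+1}\le\theta_{(L+1)^2}$ runs.
\end{proof}

\begin{theorem}[Tame libraries]\label{t:tame}
If all predicates of $\Gamma$ are tame, then satisfiability in $\Lang[\Gamma]$ is in $\NNEXP$. If moreover $h(s)=O(s\log^c s)$ for some $c$, it is in $\NEXP$. Neither statement needs a bound on the depth of array properties.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:poly}, $\log\theta_{j+1}\le k\log\theta_j+O(|\Phi|)$. So $\log\log\theta_j$ is polynomial in $|\Phi|$ for $j\le(L+1)^2$. Under the stronger hypothesis, $\log\theta_{j+1}\le\log\theta_j+O(|\Phi|+\log\log\theta_j)$, so $\log\theta_j$ itself is polynomial. Now apply Lemmas~\ref{l:small} and~\ref{l:check}, with $d\le|\Phi|$.
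\end{proof}

\section{\label{s:lower}EVERY UNBOUNDED PREDICATE IS HARD}

Array properties by themselves cannot force an array to take many different values. We show that once an array is forced to take \emph{all} the values in $[1,m]$, array properties can describe a computation of size $m$. Then we use the library to force this.

\subsection{Tilings}

A \emph{tiling system} consists of a finite set $\mathsf{T}\subseteq\Z$, relations $H,V\subseteq\mathsf{T}^2$ and tiles $z_0,z_1\in\mathsf{T}$. A \emph{tiling} assigns tiles to the cells of some non-empty finite rectangle. Horizontal neighbors must be in $H$ and vertical neighbors in $V$. The bottom left corner must hold $z_0$ and the top right corner $z_1$.

We use the standard encoding of Turing machines, in which rows are configurations and the corner tiles force the borders (see, e.g., \cite{vEB}). \emph{For a fixed nondeterministic one-tape machine, one can compute from an input $w$, in polynomial time, a tiling system that has a tiling iff the machine accepts $w$. If it accepts within $N>|w|$ steps, there is a tiling with $O(N^2)$ cells.}

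Given a tiling system, we define a formula $\Tile(X,N,m)$. It has auxiliary arrays $N',N'',G,Z$ and an auxiliary integer $b$, the width. It states that $m\ge1$, $b\ge1$ and, for all $i,j\in X$:
\begin{align}
&2\le N'[i]\le m+1,\qquad b+1\le N''[i]\le m+b,\qquad Z[i]\in\mathsf{T} \label{T1}\\
&N[i]<N[j]\implies N'[i]<N'[j]\land N''[i]<N''[j] \label{T2}\\
&N[i]=N[j]\implies Z[i]=Z[j],\qquad N[i]\le b\implies G[i]=N[i] \label{T3}\\
&N''[i]=N[j]\implies G[i]=G[j]\land(Z[i],Z[j])\in V \label{T4}\\
&N'[i]=N[j]\land G[j]\ne1\implies(Z[i],Z[j])\in H \label{T5}\\
&N[i]=1\implies Z[i]=z_0,\qquad N[i]=m\implies Z[i]=z_1 \label{T6}
\end{align}
Membership in $\mathsf{T}$, $H$ or $V$ stands for a finite disjunction. All these are array properties of depth at most two.

\begin{lemma}\label{l:tile}
Consider a valuation in which $N$ maps $X$ onto $[1,m]$. If $\Tile(X,N,m)$ holds, the system has a tiling. If the system has a tiling with $m$ cells, the auxiliary variables can be chosen so that $\Tile(X,N,m)$ holds.
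\end{lemma}

\begin{proof}
Suppose that the formula holds, and let $i\in X$. On $X$, the array $N$ takes $N[i]-1$ values below $N[i]$ and $m-N[i]$ values above it. So \eqref{T1} and \eqref{T2} force $N'[i]=N[i]+1$ and $N''[i]=N[i]+b$.

Identify the number $(y-1)b+x$, where $x\in[1,b]$, with the cell $(x,y)$. By \eqref{T3}, $Z$ assigns one tile to each cell in $[1,m]$. By \eqref{T3}, \eqref{T4} and induction, $G[i]$ is the $x$-coordinate of the cell $N[i]$. Let $m$ be the cell $(x_0,y_0)$. By \eqref{T4}--\eqref{T6}, the cells of $[1,x_0]\times[1,y_0]$ form a tiling.

Conversely, let $b$ be the width of the given tiling and give $N',N'',G,Z$ the meanings just described.
\end{proof}

\subsection{Wild predicates}

\begin{theorem}[Undecidability]\label{t:wild}
If $P$ is wild, then $\Sat_2(\{P\})$ is undecidable. This holds for conjunctions with a single library constraint and no $\Size$ constraint.
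\end{theorem}

\begin{proof}
Take $t,p,q$ from Lemma~\ref{l:wild}, and let $m$ be an integer variable. Assert $n=p+tm+q$ and $P(\bar A)$. With $\Get$, read the first $p$ and the last $q$ columns of $\bar A$ into tuples of integer variables $u$ and $v$. Let $X=[p+1,p+tm]$. Assert $\Tile(X,N,m)$ and, for all $i,j\in X$,
\[
1\le N[i]\le m,\qquad N[i]=N[j]\implies\bar A[i]=\bar A[j],\qquad u\,\bar A[i]^{t+1}\,v\notin P .
\]
The last condition is a value constraint, by \ref{P3}.

Consider a solution. If $t+1$ positions of $X$ had the same value of $N$, they would carry the same column $c$. Then $uc^{t+1}v\notin P$ would be a subsequence of a word of $P$, which is impossible. So each of the $m$ values occurs at most $t$ times among the $tm$ positions of $X$. Hence all of them occur, and Lemma~\ref{l:tile} gives a tiling.

Conversely, suppose that there is a tiling with $m$ cells. Let $\bar A$ be the word $uc_1^t\cdots c_m^tv$ of Lemma~\ref{l:wild}, let $N$ be $j$ on the block $c_j^t$, and apply Lemma~\ref{l:tile}. We have reduced the halting problem to $\Sat_2(\{P\})$.
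\end{proof}

\subsection{Unbounded predicates}

Let $P$ be unbounded, with $p,q$ as in Lemma~\ref{l:alt}(b). Now a context of fixed size may force only a fixed number of different values. So we work in stages: the positions that one stage forces to be different become the supports of the next stage. A frame may have more supports than targets. To gain nevertheless, we let $g=4k$ library constraints share the same supports.

We say that $N$ \emph{numbers} $X$ if its restriction to $X$ is the increasing bijection onto $[1,|X|]$. Let $\Num(X,N,s)$ state $\Size(X,s)$ and, for all $i,j\in X$, that $1\le N[i]\le s$ and $i\le j\implies N[i]\le N[j]$. Under this formula, $N$ numbers $X$ as soon as it is injective on $X$.

The formula $\Step(Y,M,s;\,X,N,s')$ has auxiliary sets $E_1,\dots,E_g$ and auxiliary arrays $\bar A$, $U$, $R_a$ and $\bar B_a$, for $a\in[1,p+q]$. Intuitively, $Y$ holds the supports and $X$ the targets. For a target $i$, the entry $U[i]$ selects one library constraint, while $R_a[i]$ and $\bar B_a[i]$ are the number and the column of its $a$-th support.

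The formula states $\Num(X,N,s')$, the constraints $P(E_e\dres\bar A)$ for $e\in[1,g]$, and the conditions below. Here $i,i'\in X$, $j\in Y$, $e\in[1,g]$ and $a\in[1,p+q]$.
\begin{align}
&1\le U[i]\le g,\qquad U[i]=e\implies i\in E_e,\qquad j\in E_e \label{S1}\\
&1\le R_1[i]<\dots<R_{p+q}[i]\le s,\qquad M[j]=R_a[i]\implies\bar A[j]=\bar B_a[i] \label{S2}\\
&i\le j\implies M[j]\ne R_a[i]\quad(a\le p),\qquad j\le i\implies M[j]\ne R_a[i]\quad(a>p) \label{S3}\\
&\bar B_1[i]\cdots\bar B_p[i]\;\bar A[i]\,\bar A[i]\;\bar B_{p+1}[i]\cdots\bar B_{p+q}[i]\notin P \label{S4}\\
&N[i]=N[i']\implies U[i]=U[i']\land\bar A[i]=\bar A[i']\land\textstyle\bigwedge_aR_a[i]=R_a[i'] \label{S5}
\end{align}
Each condition is quantified over the one or two positions that it mentions, so the depth is at most two. If $p+q=0$, conditions \eqref{S2} and \eqref{S3} are omitted.

\begin{lemma}\label{l:step}
If $\Step(Y,M,s;X,N,s')$ holds, $s=|Y|$ and $M$ numbers $Y$, then $N$ numbers $X$.
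\end{lemma}

\begin{proof}
Suppose that $N[i]=N[i']$ for some $i<i'$ in $X$. By \eqref{S2} and \eqref{S5}, there are $j_1<\dots<j_{p+q}$ in $Y$ with $M[j_a]=R_a[i]=R_a[i']$. By \eqref{S3}, the first $p$ of them lie before $i$ and the others after $i'$. By \eqref{S1} and \eqref{S5}, these positions, $i$ and $i'$ all belong to $E_{U[i]}$. Their columns form the word in \eqref{S4}. This contradicts $P(E_{U[i]}\dres\bar A)$.
\end{proof}

Let $\Psi_J$ be the conjunction of the initial condition
\[
\Num(X_0,N_0,s_0)\land s_0\le k\land\bigwedge_{e=1}^k\bigl(s_0<e\lor(x_e\in X_0\land\Get(N_0,x_e,e))\bigr)
\]
and of $\Step(X_{\ell-1},N_{\ell-1},s_{\ell-1};X_\ell,N_\ell,s_\ell)$ for $\ell\in[1,J]$. Each step has its own auxiliary variables. The size of $\Psi_J$ is polynomial in $J$.

\begin{lemma}\label{l:chain}
In every solution of $\Psi_J$, the array $N_J$ maps $X_J$ onto $[1,s_J]$. For every $m\in[1,2^J]$ there is a solution with $s_J=m$.
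\end{lemma}

\begin{proof}
The initial condition makes $N_0$ map $X_0$ onto $[1,s_0]$, so $N_0$ numbers $X_0$. The first claim then follows from Lemma~\ref{l:step} by induction.

For the second claim we build an ordered set of points backwards, starting with a set $X_J$ of $m$ points. Suppose that $X_\ell$ has been built. Cut it into $m'=\lceil|X_\ell|/g\rceil$ groups, each consisting of at most $g$ consecutive elements of $X_\ell$. Take a $(p,q)$-frame with $m'$ targets and at most $km'$ supports, and match the groups with the targets in order. Insert one new point for each support, so that the new points and the groups are ordered as the supports and the targets are in the frame. Let $X_{\ell-1}$ be the set of new points.

The auxiliary variables of step $\ell$ are chosen as follows. On a new point, $\bar A$ is the column of its support. On a whole group, $\bar A$ is the column of its target. For $i\in X_\ell$, let $U[i]$ be the rank of $i$ in its group, and let $R_a[i]$ and $\bar B_a[i]$ be the number and the column of the $a$-th support chosen for that target. Let $E_e$ consist of $X_{\ell-1}$ and the points of $X_\ell$ of rank $e$. Then $E_e\dres\bar A$ is a subsequence of the frame, so it is in $P$.

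At the end, identify the set of all points with $[1,n]$, let each $N_\ell$ number $X_\ell$, and set all unspecified entries to $0$. The conditions of step $\ell$ concern only $X_{\ell-1}\cup X_\ell$, and they hold by construction. Finally,
\[
|X_{\ell-1}|\le k\,\lceil|X_\ell|/(4k)\rceil\le\max\bigl(|X_\ell|/2,\;k\bigr).
\]
So $|X_0|\le k$, and the initial condition can be satisfied too.
\end{proof}

\begin{theorem}[Hardness]\label{t:hard}
If $P$ is unbounded, then $\Sat_2(\{P\})$ is $\NEXP$-hard.
\end{theorem}

\begin{proof}
Take a nondeterministic exponential-time machine and an input. Build the tiling system, and choose a polynomially large $J$ such that acceptance yields a tiling with at most $2^J$ cells. By Lemmas~\ref{l:tile} and~\ref{l:chain}, the formula $\Psi_J\land\Tile(X_J,N_J,s_J)$ is satisfiable iff the machine accepts.
\end{proof}

\subsection{The trichotomy}

We can now put the upper and lower bounds together.

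\begin{theorem}[Trichotomy]\label{t:main}
Let $\Gamma$ be a library in the sense of Definition~\ref{d:pred}, and fix $d\ge2$.
\begin{enumerate}
\item If all predicates of $\Gamma$ are bounded, $\Sat_d(\Gamma)$ is $\NP$-complete.
\item If all are tame and one is unbounded, $\Sat_d(\Gamma)$ is $\NEXP$-hard and belongs to $\NNEXP$.
\item If one is wild, $\Sat_d(\Gamma)$ is undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Case (1) follows from Theorem~\ref{t:np}, as quantifier-free LIA is $\NP$-hard. Case (2) follows from Theorems~\ref{t:tame} and~\ref{t:hard}, and case (3) from Theorem~\ref{t:wild}.
\end{proof}

\begin{corollary}[Maximality]\label{c:max}
Fix $d\ge2$.
\begin{enumerate}
\item A predicate $P$ is definable iff it is bounded iff $\Sat_d(\{P\})$ is in $\NP$.
\item $\Sat_d(\Gamma)$ is decidable iff $\Sat_d(\{P\})$ is decidable for each $P\in\Gamma$. So the tame predicates form the greatest class of predicates all of whose libraries are decidable.
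\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{t:np}, bounded implies definable, which implies membership in $\NP$. If $P$ is unbounded, the problem is $\NEXP$-hard by Theorem~\ref{t:hard}. It is then not in $\NP$, because $\NP\ne\NEXP$ \cite{SFM}. Claim (2) is read off Theorem~\ref{t:main}.
\end{proof}

\section{\label{s:appl}APPLICATIONS}

We first show that neither bound in case (2) can be improved. Then we make the classification effective for order predicates, and return to $\LQA$. Throughout this section, $d\ge2$ is fixed.

\subsection{Lists of edges}

Store a graph in two arrays. A column $(x,x)$ declares a vertex, and a column $(x,y)$ with $x<y$ lists an edge. Let $Q$ be the order predicate of depth $4$ that forbids the subsequences
\[
(x,x)\,(y,y)\,(x,y)\,(x,y)\qquad\text{with }x<y .
\]
That is, once the two ends of an edge have been declared in increasing order, the edge is listed at most once.

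\begin{theorem}\label{t:edge}
$\Sat_d(\{Q\})$ is $\NNEXP$-complete.
\end{theorem}

\begin{proof}
Suppose that $C$ blocks a position with column $c$ in a word $w\in Q$. The forbidden subsequence of $uc^4v$ uses two copies of $c$. Hence $c=(x,y)$ with $x<y$, and $(x,x)(y,y)$ is a subsequence of $u$. Two blocked positions with the same column would give a forbidden subsequence of $w$. So $h_Q(s)\le\binom s2$, and Theorem~\ref{t:tame} gives the upper bound.

For $m'\le\binom s2$, the word $(1,1)\cdots(s,s)$ followed by $m'$ distinct edges over $[1,s]$ is a $(2,0)$-frame with $s$ supports and $m'$ targets. Use these frames in the proof of Lemma~\ref{l:chain}, where now $k=4$ and $g=16$. Let $\ell\ge1$ and $s=2^{2^\ell}$. If $|X_\ell|\le s^2$, then $m'\le s^2/16\le\binom s2$, so we can take $|X_{\ell-1}|=s$. Starting from any $m\le2^{2^{J+1}}$ we therefore reach $|X_0|\le4$. Thus $\Psi_J$ has solutions with $s_J=m$ for all these $m$. The proof of Theorem~\ref{t:hard} now applies to machines that run in doubly exponential time.
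\end{proof}

\subsection{Forbidden patterns}

Let $\pi$ be a word of $k\ge2$ integers. The predicate $\Av(\pi)$ forbids the subsequences whose entries compare with each other exactly as those of $\pi$ do. The three conditions of the introduction are $\Av(21)$, $\Av(11)$ and $\Av(1121)$.

\begin{theorem}\label{t:patterns}
The problem $\Sat_d(\{\Av(\pi)\})$ is:
\begin{enumerate}
\item $\NP$-complete, if no two adjacent letters of $\pi$ are equal;
\item undecidable, if some letter occurs at least twice in $\pi$ and all its occurrences are consecutive;
\item $\NEXP$-complete, in all other cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $h$ for $h_{\Av(\pi)}$. In case (1), an occurrence of $\pi$ in $uc^kv$ uses at most one of the copies of $c$. So $h=0$.

Otherwise $\pi=\alpha xx\beta$, where the letter $x$ occurs $\nu\ge2$ times in $\pi$. Fix $m$, and rescale $\pi$ so that distinct letters differ by more than $m$. Obtain $w_m$ from $\alpha x\beta$ by replacing every $x$ with $(x+1)\cdots(x+m)$. Fewer letters occur at least $\nu$ times in $w_m$ than in $\pi$, so $w_m$ avoids $\pi$. The $m$ positions that replace the displayed $x$ are blocked by the set of all other positions. Hence $h$ is unbounded.

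In case (2) we can choose $x$ so that $\pi=\alpha'x^\nu\beta'$. The word $\alpha'(x+1)\cdots(x+m)\beta'$ is a subsequence of $w_m$. In it, the positions of $\alpha'$ and $\beta'$ block the other $m$. So the predicate is wild.

In case (3) it remains to prove $h(s)=O(s\log^{k-1}s)$, by Theorems~\ref{t:tame} and~\ref{t:hard}. Let $w$ avoid $\pi$, let $|C|\le s$, and let $C$ block a position with letter $c$. An occurrence of $\pi$ in $uc^kv$ uses at least two of the copies. As we are not in case (2), it also uses a letter $c$ of $uv$. So the blocked positions carry at most $s$ different letters.

The set $C$ cuts the rest of $w$ into at most $s+1$ intervals. Each of them contains fewer than $k$ blocked positions with a given letter $c$, since otherwise $uc^kv$ would be a subsequence of $w$. Record, for each interval, the set of letters at its blocked positions. This sequence of sets cannot be cut into $k$ segments whose unions have $k$ letters in common. Otherwise, picking one suitable letter from each segment would give an occurrence of $\pi$ in $w$.

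We bound its total size by a halving argument that is standard for Davenport--Schinzel sequences; see \cite{Klazar} for much sharper bounds of this kind. Let $f_\ell(s,b)$ be the largest total size of a sequence of $2^b$ sets, over at most $s$ letters, that cannot be cut into $\ell$ segments whose unions have $k$ letters in common. Then $f_1(s,b)\le k2^b$ and $f_\ell(s,0)\le s$. Suppose that $s_1$ letters occur only in the first half of the sequence, $s_2$ only in the second half, and $s_0$ in both. For $\ell\ge2$ the total size is then at most
\[
f_\ell(s_1,b-1)+f_\ell(s_2,b-1)+2f_{\ell-1}(s_0,b-1),
\]
because for the common letters the other half provides one more segment. Induction gives $f_\ell(s,b)\le2^{\ell-1}s+k2^b(b+1)^{\ell-1}$. Therefore $h(s)\le k\,f_k(s,\lceil\log_2(s+1)\rceil)=O(s\log^{k-1}s)$.
\end{proof}

\subsection{Classifying order predicates automatically}

\begin{theorem}\label{t:effective}
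Given an order predicate, one can decide whether it is bounded and whether it is tame.
\end{theorem}

\begin{proof}
An \emph{$m$-configuration} is a word of $P$ with distinct positions $i_1,\dots,i_m$ and sets $C_1,\dots,C_m$, each of at most $k$ positions, such that $C_e$ blocks $i_e$ and no $C_e$ contains any $i_{e'}$. The predicate is unbounded iff it has $m$-configurations for all $m$. It is wild iff it has them with $C_1=\dots=C_m$. For a given $m$ both questions are decidable by \ref{P3}, since words of length at most $(k+1)m$ suffice. So it is enough to compute an $m_0$ such that an $m_0$-configuration of either kind yields configurations of the same kind for all $m$.

Let the constants of $P$ lie in $[-B,B]$. Let the tuple $z_e$ list $i_e$, the positions of $C_e$, and the entries of the columns at these positions. Color each pair $e<e'$ by the order type of $(z_e,z_{e'})$. This records the lengths of the tuples, the comparisons among their positions, and the comparisons among their entries and the integers of $[-B,B]$. By Ramsey's theorem, for a computable $m_0$ there are $k+1\ge3$ tuples all of whose pairs have the same color.

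Take $m$ formal copies of such a tuple, and give that color to every increasing pair of copies. Transitivity involves at most three copies. So this defines a total preorder on the positions, and another on the entries together with $[-B,B]$. Equivalent positions carry equivalent entries, and no entry lies strictly between two consecutive integers of $[-B,B]$. Hence the preorders are realized by a word of integer columns.

Any $k$ positions of this word lie in at most $k$ copies, whose joint order type occurs in the original word. So the new word is in $P$. All other requirements on a configuration concern one or two copies, so they are preserved as well.
\end{proof}

\subsection{\label{s:lqa}Consequences for $\LQA$}

For order predicates, all formulas built in Section~\ref{s:lower} meet the conditions of Remark~\ref{r:lqa}. So our lower bounds hold inside $\LQA$. On arrays, the constraint $\mathit{ipfun}$ of \cite{CR} is the wild predicate $\mathit{distinct}$. Theorem~\ref{t:wild} thus gives the following.

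\begin{corollary}
Satisfiability of $\LQA$-formulas over integer arrays is undecidable.
\end{corollary}

\begin{remark}[Minimum solutions]
This contradicts the claim of \cite[Section~5]{CR}. The solver given there tests only the solutions that minimize the sum of the cardinalities. Its justification is that enlarging the domain of a RUQ merely adds conjuncts. But the body of a RUQ may mention a cardinality, as it does in the definition of $\mathit{arr}$, and then the conjuncts change too. For example,
\[
\Size(E,m)\land 0<m\land(\forall x\in E:1<m)
\]
has a solution with $m=2$. Its only minimum solution is $m=1$, so the algorithm as printed rejects it. By the corollary, no other choice of cardinalities to test can repair the solver for the whole language. Lemmas~\ref{l:check} and~\ref{l:small} provide a complete procedure for every tame library.
\end{remark}

\section{\label{s:related}DISCUSSION AND RELATED WORK}

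Bradley, Manna and Sipma \cite{BMS} show that several particular extensions of their fragment are undecidable, among them quantifier alternation, arithmetic on quantified indexes and nested reads. For strict comparison between quantified indexes see \cite[Chapter~11]{BM}. The undecidability of $\mathit{distinct}$ is close to that last result, and we do not regard it as the novelty of this paper. Horbach, Voigt and Weidenbach \cite{HVW} obtain undecidability with a single Boolean array when addition is allowed on indexes. Each of these results concerns one extension, while Theorem~\ref{t:main} classifies an infinite family. We are not aware of an earlier classification of this kind for the array property fragment, or of an earlier description of the intermediate class.

On the positive side, Kuncak and Rinard \cite{KR} use the bound of \cite{ES} to place sets with cardinality in $\NP$. Alberti, Ghilardi and Pagani \cite{AGP} and Raya and Kun\v{c}ak \cite{RK} do the same for array logics that count positions by inspecting one index at a time. Our $\NP$ bound for $\Lang[\emptyset]$ simply combines this method with the projection \eqref{e:proj} of \cite{BMS}. Lemma~\ref{l:small} needs more because not every position can be repeated. The basic types in its proof form a maximal dissociated set, a standard device of additive combinatorics \cite{TV}.

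Other ingredients also have precedents. Recovering an interval from an inclusion and a cardinality is the key step of the encoding in \cite{CR}, and our lower bounds use the same counting. Stretching a homogeneous sequence, as in Theorem~\ref{t:effective}, goes back to Ramsey \cite{Ramsey}. Classifying a problem by a fixed set of allowed relations follows Schaefer \cite{Schaefer}, and Corollary~\ref{c:max} is a maximality statement in the spirit of Lindstr\"om \cite{Lin}.

The decidable logics of Habermehl, Iosif and Vojnar \cite{HIV} and of Daca, Henzinger and Kupriyanov \cite{DHK} do not contain the whole array property fragment. Our lower bounds therefore do not apply to them.

$\LQA$ also allows an index to be compared with a value, which Definition~\ref{d:pred} excludes. Some such restriction is necessary for a greatest decidable extension to exist.

\begin{proposition}
Satisfiability in $\Lang[\emptyset]$ remains decidable if atoms $(\forall i\in E:i\le A[i])$ are added. The same holds for atoms $(\forall i\in E:A[i]\le i)$. It becomes undecidable if both kinds are added.
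\end{proposition}

\begin{proof}
With both kinds we can state that $N[i]=i$ on $X=[1,n]$, and Lemma~\ref{l:tile} applies with $m=n$.

Suppose that only the first kind is added. Negated atoms are removed as in Section~\ref{s:upper}. Given a solution, give the last position of each type $\tau$ the multiplicity $n_\tau$, and give the other unnamed positions multiplicity $0$. The positions up to $j$ then have total multiplicity at most $j$. So the map $f$ of Lemma~\ref{l:repeat} satisfies $i\le f(i)$, and the new atoms are preserved. Hence $|\Phi|+2^D$ runs suffice. In Lemma~\ref{l:check}, the new atoms are tested at the last position of each run. The second kind is symmetric.
\end{proof}

\section{\label{s:final}FINAL REMARKS}

For universal predicates that keep indexes and values apart, the function $h_P$ tells whether a predicate adds nothing to the array property fragment with cardinality, adds something decidable but $\NEXP$-hard, or makes the fragment undecidable. In every decidable case, it is enough to search for piecewise constant arrays with at most doubly exponentially many pieces.

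Three questions remain open. We do not know whether every library in case (2) of Theorem~\ref{t:main} is complete for either $\NEXP$ or $\NNEXP$. We do not know whether Theorem~\ref{t:effective} extends from order predicates to all LIA predicates. Finally, we have not classified the predicates that compare indexes with values, for which no greatest decidable class exists.

\end{document}
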